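# Sharp approximation limits for averages of separately fitted densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density model averaging (DMA) fits $M$ models one at a time by maximum likelihood and then mixes the fits. With $p$ parameters per model, the average has about $Mp$ parameters, like a jointly fitted mixture. We determine how many of them are useful. The true density ranges over a small periodic Sobolev ball of order $s>1$. The candidates are arbitrary models that are smooth in their parameters, with uniformly bounded densities and unique, nondegenerate pseudo-true parameters throughout the ball. If the eigenvalues of Takeuchi's matrix $J^{-1}K$ stay bounded, the best worst-case Kullback–Leibler approximation error, over all candidate lists and all weights, has order $(M+p)^{-2s}$. Joint fitting achieves $(Mp)^{-2s}$. If the eigenvalues may reach $\Lambda$ and $p\ge\log M$, the exact order is $\{M+p\min(M,\Lambda)\}^{-2s}$. We also construct a list with growing eigenvalues, tuned to $s$ and the sample size $n$, on which the unmodified DMA criterion attains the minimax rate $n^{-2s/(2s+1)}$. Every candidate in it is inconsistent, and $M$ and $p$ have order $n^{1/(4s+2)}$. With bounded eigenvalues, a list of this size has worst-case approximation error of order at least $n^{-s/(2s+1)}$.

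*Key words and phrases:* Approximation error, Density averaging, Finite mixture, Lower bound, Takeuchi information criterion.

## 1. Introduction

A mixture of parametric densities can be estimated in two ways. A finite mixture model fits all components and weights together. An averaging method fits each component to the whole sample and chooses the weights afterwards. Lin et al. (2026) take the second route. Their density model averaging (DMA) criterion extends that of Takeuchi (1976), and they prove that its Kullback–Leibler (KL) loss is asymptotically equivalent to that of the best weights. They allow both the number $M$ of candidates and their largest dimension $p$ to diverge.

Once the weights are optimal, any further gain has to come from the candidates. We therefore ask how accurate the best average can be when the candidate list is also chosen as well as possible. A parameter count suggests the accuracy of a model of dimension $Mp$. We show that the answer depends on the largest eigenvalue $\Lambda$ of the matrices $J_m^{-1}K_m$, whose estimated traces form the DMA penalty. Our results concern bounded candidates with unique, nondegenerate pseudo-true parameters.

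First, when $\Lambda$ is bounded, no average can follow a typical perturbation of the true density in more than $O(M+p)$ dimensions. Bounded $\Lambda$ follows from the population version of Condition (C.5) of Lin et al. (2026). In this regime, the number of models and their dimension add instead of multiplying.

Second, on small Sobolev balls of order $s>1$, the best lists have the approximation power of a model of dimension
$$M+p\min(M,\Lambda),$$
provided that $p\ge\log M$ or $\Lambda$ is bounded. A correctly specified model has $J_m=K_m$. Going beyond $M+p$ thus requires severely misspecified candidates.

Third, the larger power can be realized from data. We give a list with growing $\Lambda$ on which DMA attains the minimax rate, although $M$ and $p$ are only of the order of the square root of the usual sieve dimension.

Earlier work on combining densities mostly concerns the weights. This includes stacking (Smyth and Wolpert, 1997), logarithmic-score pooling (Hall and Mitchell, 2007; Geweke and Amisano, 2011), and aggregation (Yang, 2000; Dalalyan and Sebbar, 2018; Compton et al., 2026). Aggregation lower bounds measure the cost of estimating an oracle combination, while ours concern the oracle itself. Peng and Yang (2022) and Cui and Yang (2026) study the averaging oracle for least squares models. Ruben et al. (2024) compare random-feature ensembles with a single model of the same total size. These analyses use the linear form of the fitted predictors. For nonlinear procedures, the closest bound we know is the continuous-width bound of DeVore et al. (1989), which counts all $Mp$ parameters and cannot distinguish separate from joint fitting.

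Our lower bound relates Takeuchi's matrix to the derivative of a fitted density with respect to the true density. The use of such derivatives as degrees of freedom goes back to Stein (1981); see Bellec and Zhang (2021) for a second-order version. We obtain the required tail bound from a Gaussian change of variables, as in Ramer (1974). Janson et al. (2015) emphasized that nonconvex models can have far more degrees of freedom than parameters, and our construction exploits this effect.

Section 2 gives the framework and conditions. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplementary Material below.

## 2. The framework of separately fitted averages

All densities are taken with respect to a probability measure $\mu$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.

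Let $X_1,\dots,X_n$ be independent with density $g$. The candidates are $f_m(x,\theta_m)$, with $\theta_m\in\Theta_m\subset\mathbb R^{p_m}$ and $m=1,\dots,M$. Assume $M\ge2$ and $p_m\le p$, where $p\ge1$, and put $k=\sum_mp_m$. A fixed density counts as a candidate with $p_m=0$. For $w$ in the probability simplex $\mathcal W$, let $f(\cdot,\theta,w)=\sum_mw_mf_m(\cdot,\theta_m)$.

The pseudo-true parameter $\theta_m(g)$ maximizes $\int g\log f_m(\cdot,\theta_m)\,d\mu$. Write $f_m^g=f_m(\cdot,\theta_m(g))$ and $u_m=\nabla_{\theta_m}\log f_m$. Define
$$J_m(g)=-\int g\,\nabla^2_{\theta_m}\log f_m\,d\mu,\qquad K_m(g)=\int g\,u_mu_m'\,d\mu,$$
both evaluated at $\theta_m(g)$. The approximation error of the best average is
$$\xi(g)=\min_{w\in\mathcal W}\mathrm{KL}\Big(g,\sum_mw_mf_m^g\Big).$$
This is the quantity $\xi_n$ of Lin et al. (2026). The minimizing weights may depend on $g$.

Let $\hat\theta_m$ be the maximum likelihood estimator in model $m$, and let $P_n$ be the empirical measure. Put $\hat T_m=\mathrm{tr}(\hat J_m^{-1}\hat K_m)$, using the sample matrices at $\hat\theta_m$. The DMA weight $\hat w$ minimizes
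$$C^{\rm DMA}(w)=-nP_n\log f(\cdot,\hat\theta,w)+\sum_m\hat T_m\,P_n\frac{w_mf_m(\cdot,\hat\theta_m)}{f(\cdot,\hat\theta,w)}.\tag{2.1}$$

Let $\mathcal G$ be a class of densities with values in $[1/2,3/2]$. We use three conditions, with $B\ge1$ and $\Lambda\ge1$.

**Condition (A.1).** Each $\Theta_m$ is compact and $f_m\le B$. The function $\log f_m$ is twice continuously differentiable in $\theta_m$. It and its first two derivatives are bounded in $(x,\theta_m)$.

**Condition (A.2).** For every $g\in\mathcal G$ and every $m$, the maximizer $\theta_m(g)$ is unique and interior, and $J_m(g)$ is positive definite.

**Condition (A.3).** For every $g\in\mathcal G$ and every $m$, the matrix $J_m(g)^{-1}K_m(g)$ has largest eigenvalue at most $\Lambda$ and trace at most $T$.

The bounds on $\log f_m$ and its derivatives may depend on the list and do not enter our results. The bound $f_m\le B$ corresponds to part of Condition (C.1) of Lin et al. (2026). Their Condition (C.5) bounds the eigenvalues of $\hat J_m^{-1}$ and $\hat K_m$ at the true density. Its population version, imposed throughout $\mathcal G$, gives (A.3) with constant $\Lambda$. One can always take $T=p\Lambda$. The models need not be convex, nested or related to one another.

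## 3. Approximation power of density averaging

### 3.1 A local lower bound

Let $e_1,\dots,e_D$ be bounded orthonormal functions with integral zero. For a density $g_0$ and $\sigma>0$, put
$$g_z=g_0+\sigma\sum_{j=1}^Dz_je_j .$$
Suppose that $g_z\in\mathcal G$ whenever $|z|\le2\sqrt D$. We say that such a $z$ is *missed* if there is a function $v$ with
$$\|v\|_\infty\le\tfrac12,\qquad\|v\|^2\ge\tfrac12\sigma^2D,\qquad\langle v,g_z-f_m^{g_z}\rangle\ge\tfrac12\|v\|^2\quad\text{for all }m.\tag{3.1}$$
A single test function then separates $g_z$ from every fitted candidate, and hence from every average.

**Theorem 1.** *Under Conditions (A.1)–(A.3), every missed $z$ satisfies $\xi(g_z)\ge\sigma^2D/48$. Moreover:*

*(i) If $D\ge150\{M+B(T+\Lambda\log M)\}$, then $Z\sim N(0,I_D)$ is missed with probability at least $1-4\exp\{-D/(48B\Lambda)\}\ge1/2$.*

*(ii) If $D>k+M$, then some $z$ is missed.*

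*(iii) There is an absolute constant $C$ such that, if every model contains $g_0$ and $D\ge C(BT+B^2\Lambda^2\log M)$, then some $z$ is missed.*

For comparison, $\mathrm{KL}(g_z,g_0)\le8\sigma^2D$. At a missed point, the best average gains at most a constant factor over ignoring the perturbation entirely.

For fixed $B$ and $\Lambda$, part (i) shows that this happens for most perturbations once $D$ exceeds a multiple of $M+p$. Part (ii) adapts the argument of DeVore et al. (1989). Part (iii) lowers the threshold to a multiple of $p+\log M$ when the models share $g_0$.

**Remark 1.** The scale $\sigma$ can be arbitrarily small, and a unique nondegenerate maximum persists under small perturbations. Theorem 1 therefore applies near any single $g_0$ at which the conditions hold, with $\Lambda$ and $T$ doubled, if $g_0$ is bounded away from $1/2$ and $3/2$.

### 3.2 The sharp rate on Sobolev balls

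Now let $\mu$ be Lebesgue measure on $[0,1]$. Put $\varphi_{2j-1}(x)=\sqrt2\cos(2\pi jx)$ and $\varphi_{2j}(x)=\sqrt2\sin(2\pi jx)$. For $s>1$, define
$$\mathcal G_s=\Big\{1+\sum_{j\ge1}\beta_j\varphi_j:\ \sum_{j\ge1}j^{2s}\beta_j^2\le Q^2\Big\}.$$
Throughout, $Q>0$ is fixed and sufficiently small, depending only on $s$. In particular, $\sum_j|\beta_j|\le1/4$ and $\int|g'|\le1$ on $\mathcal G_s$.

Fix $B\ge3$, and let
$$\Xi(M,p,\Lambda)=\inf\ \sup_{g\in\mathcal G_s}\xi(g).$$
The infimum is over all lists of $M$ models of dimension at most $p$ that satisfy (A.1)–(A.3) on $\mathcal G_s$, with $T=p\Lambda$. Below, $c$ and $C$ denote positive constants depending only on $s$, $Q$ and $B$, unless stated otherwise.

**Theorem 2.** *For all $M\ge2$, $p\ge1$ and $\Lambda\ge1$,*
$$c\,\big[M+\min\{Mp,\ \Lambda(p+\log M)\}\big]^{-2s}\le\Xi(M,p,\Lambda)\le C\,\{M+p\min(M,\Lambda)\}^{-2s}.$$
*In particular, $\Xi\asymp(M+p)^{-2s}$ for fixed $\Lambda$. When $p\ge\log M$, we have $\Xi\asymp\{M+p\min(M,\Lambda)\}^{-2s}$ uniformly in $\Lambda$.*

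The next result transfers the lower bound to the fitted estimator, and also to a true density that does not change with $n$.

**Corollary 1.** *Consider a sequence of lists satisfying (A.1)–(A.3) on $\mathcal G_s$ with fixed $B$ and $\Lambda$. Let $d_n=M_n+p_n$, and let $\xi_n$ be the approximation error of the $n$th list.*

*(i) Suppose that $\max_m\|f_m(\cdot,\hat\theta_m)-f_m^g\|=o_p(d_n^{-s})$ uniformly over $g\in\mathcal G_s$. Then there are $g_n\in\mathcal G_s$ and $c>0$, also depending on $\Lambda$, such that*
$$\inf_{w\in\mathcal W}\mathrm{KL}\{g_n,f(\cdot,\hat\theta,w)\}\ge c\,d_n^{-2s}$$
*with probability tending to one.*

*(ii) Let $a_n\downarrow0$. For every $g\in\mathcal G_s$ outside a meagre set in the Sobolev topology, $\xi_n(g)>a_nd_n^{-2s}$ for infinitely many $n$.*

The assumption in (i) holds if the estimation error has the usual order $O_p(\sqrt{p_n/n})$ and $d_n=o(n^{1/(2s+1)})$. In that case no weights, even weights chosen with knowledge of $g$, attain the classical minimax rate $n^{-2s/(2s+1)}$ (see Yang and Barron, 1999).

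### 3.3 DMA with growing Takeuchi eigenvalues

A candidate with weight about $1/M$ can supply a whole block of Fourier coefficients if its fit exaggerates that block by a factor of about $M$. We design the likelihood to do this. The design adds a rapid oscillation to the density, which a second candidate cancels.

Fix $R\ge1$, put $d=Rp$, and let $I_l=\{(l-1)p+1,\dots,lp\}$ for $l=1,\dots,R$. Choose weights $\omega_l\propto R^{-1}+l^{-s}$ that sum to one. Divide $[0,1]$ into $N>d+1$ equal cells, and let $\bar x$ be the midpoint of the cell containing $x$. Let $r(x)$ be $1$ on the left half of each cell and $-1$ on the right half.

For $\theta\in\Theta=\{\theta\in\mathbb R^p:|\theta|_1\le1/4\}$, put
$$\Phi_l(x)=\{\varphi_j(\bar x)\}_{j\in I_l},\qquad y=\theta'\Phi_l(x),\qquad t=\omega_l|\theta|^2/2.$$
Our $2R$ candidates are
$$f_{l,\pm}(x,\theta)=1+y\pm r(x)\Big\{(1+y)^2-\tfrac14e^{2(y-t)}\Big\}^{1/2}.\tag{3.2}$$
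The arithmetic mean of a pair is $1+y$, which is what the pair contributes to the average. Its geometric mean is $e^{y-t}/2$, which governs the expected log-likelihood.

**Theorem 3.** *Use the candidates (3.2) with $R=p=\lceil n^{1/(4s+2)}\rceil$ and $N=n^2$, so that $M=2p$. For large $n$, they satisfy (A.1)–(A.3) on $\mathcal G_s$ with $B=3$ and $\Lambda\le CM$. Every density $f$ in every candidate model has $\mathrm{KL}(g,f)\ge1/8$ for all $g\in\mathcal G_s$. Nevertheless, any global minimizer $\hat w$ of (2.1) satisfies*
$$\mathrm{KL}\{g,f(\cdot,\hat\theta,\hat w)\}=O_p\big(n^{-2s/(2s+1)}\big)$$
*uniformly over $g\in\mathcal G_s$.*

By Theorem 2, every list of this size with bounded $B$ and $\Lambda$ has worst-case approximation error of order at least $n^{-s/(2s+1)}$. Allowing the eigenvalues to grow thus doubles the exponent, with no change to the criterion.

## 4. Examples

**Example 1 (separate versus joint fitting).** Let $f_m=1+\sum_{j\in I_m}\theta_j\varphi_j$, with $|\theta|_1\le1/2$. These models are linear in $\theta$, so $J_m=K_m$ and $\Lambda=1$.

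To verify (A.2), write $\beta^{(m)}=(\beta_j)_{j\in I_m}$. The expected log-likelihood is strongly concave with an absolute constant. Its gradient has norm $O(Qp^{-s})$ at $\beta^{(1)}$ when $m=1$, and at $0$ when $m\ge2$. The maximizer is within $\ell_1$ distance $O(Qp^{1/2-s})$ of that point, so it is interior for small $Q$.

All these models contain the uniform density, so Theorem 1(iii) gives $\sup_{\mathcal G_s}\xi\ge c(p+\log M)^{-2s}$. A joint fit of the same models can use $w_m\propto|\beta^{(m)}|_1$ and $\theta_m=\beta^{(m)}/w_m$, omitting zero blocks. This reproduces the first $Mp$ coefficients and has KL error at most $2Q^2(Mp)^{-2s}$.

**Example 2 (large eigenvalues in a familiar family).** Let $\mu$ be uniform on a product of $M$ unit spheres, and write $x=(x_1,\dots,x_M)$. Take the von Mises–Fisher models $f_m(x,\theta)\propto\exp(\theta'x_m)$ with $|\theta|=1$. Suppose that $g=\sum_mw_mf_m(\cdot,\theta_m)$, with all $w_m>0$.

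Under every other component, $x_m$ is uniform. Hence
$$\int g\log f_m(\cdot,\theta)\,d\mu=w_m\int f_m(\cdot,\theta_m)\log f_m(\cdot,\theta)\,d\mu+\text{constant}.$$
Separate fitting recovers every $\theta_m$, and $\xi(g)=0$. In local coordinates, $J_m$ is $w_m$ times the Fisher information. The matrix $K_m$ is comparable to that information, because $e^{-4}\le g/f_m\le e^4$. The eigenvalues of $J_m^{-1}K_m$ therefore have order $1/w_m$, which is at least $M$ for some $m$.

**Example 3 (the role of $B$).** Divide $[0,1]$ into $M$ equal intervals, and each interval into $p+1$ equal bins. Let model $m$ equal a small constant $\eta$ outside interval $m$, and be a histogram with heights in $[M/4,4M]$ inside it. Here $\Lambda=1$, $T=p$ and $B=4M$. The fitted heights are proportional to the bin averages of $g$. As $\eta\to0$, the best average reproduces every histogram on the $M(p+1)$ bins with values in $[1/2,3/2]$. Thus the term $BT$ in Theorem 1(i) cannot be replaced by $T$.

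## 5. Conclusion

Takeuchi's matrix, which DMA uses to correct for overfitting, also limits how well an average can approximate. Under our conditions with bounded eigenvalues, the best $M$ separately fitted models of dimension $p$ have the worst-case power of $M+p$ parameters. Eigenvalues of order $M$ permit the full $Mp$, and DMA can exploit such a list.

Two questions remain. When $p<\log M$ and $\Lambda$ grows, the bounds in Theorem 2 can differ by a factor of order up to $(\log M)^{2s}$. Also, the list in Theorem 3 is an artificial one that depends on $s$, and we have not shown that DMA adapts to unknown smoothness on such lists.

## Supplementary Material

### S1. Three lemmas

Write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For $|z|\le2\sqrt D$, define
$$F_m(z)=\sigma^{-1}\big(\langle e_j,f_m^{g_z}-g_0\rangle\big)_{j\le D}.$$
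Extend $F_m$ to $\mathbb R^D$ by first projecting $z$ onto this ball.

**Lemma 1.** *Under (A.1)–(A.3), $F_m$ is $2B\Lambda$-Lipschitz, and its Jacobian satisfies $\|\nabla F_m\|_*\le2BT$ almost everywhere.*

*Proof.* The case $p_m=0$ is trivial. Otherwise, compactness and uniqueness make $z\mapsto\theta_m(g_z)$ continuous. The implicit function theorem, applied to $\int g_zu_m\,d\mu=0$, makes it continuously differentiable up to the boundary of the ball. It gives
$$\partial_{z_j}\theta_m(g_z)=\sigma J_m^{-1}\int e_ju_m\,d\mu .$$
Hence $\nabla F_m=UJ_m^{-1}V'$, where the $j$th rows of $U$ and $V$ are $\int e_jf_mu_m'\,d\mu$ and $\int e_ju_m'\,d\mu$.

Bessel's inequality and $g_z\ge1/2$ give $V'V\preceq2K_m$ and $U'U\preceq2B^2K_m$. Consequently,
$$\|\nabla F_m\|_{\rm op}\le\|UJ_m^{-1/2}\|_{\rm op}\|VJ_m^{-1/2}\|_{\rm op}\le2B\Lambda,$$
$$\|\nabla F_m\|_*\le\|UJ_m^{-1/2}\|_F\|VJ_m^{-1/2}\|_F\le2BT.$$
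Projection onto the ball is $1$-Lipschitz, so it preserves both bounds. ∎

**Lemma 2.** *Let $G:\mathbb R^D\to\mathbb R^D$ be $L$-Lipschitz, with $\|\nabla G\|_*\le L_*$ almost everywhere. Suppose that $EG(Z)=0$ for $Z\sim N(0,I_D)$. Then, for $\tau>0$,*
$$\Pr\{Z'G(Z)>3L_*+3L\tau\}\le2e^{-\tau}.$$

*Proof.* Put $\lambda=1/(2L)$. The map $z\mapsto z-\lambda G(z)$ is a bi-Lipschitz bijection. The complex eigenvalues $\nu_i$ of $\nabla G$ satisfy $|\nu_i|\le L$ and, by Weyl's inequality, $\sum_i|\nu_i|\le L_*$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$|\det(I-\lambda\nabla G)|\ge\prod_i(1-\lambda|\nu_i|)\ge e^{-2\lambda L_*}.$$
Changing variables in the integral of the Gaussian density gives
$$E\exp\{\lambda Z'G(Z)-\lambda^2|G(Z)|^2/2\}\le e^{2\lambda L_*}.$$
By Markov's inequality, with probability at least $1-e^{-\tau}$,
$$Z'G(Z)\le2L_*+2L\tau+|G(Z)|^2/(4L).$$

The Gaussian Poincaré inequality gives $E|G|^2\le E\|\nabla G\|_F^2\le LL_*$. Gaussian concentration for the $L$-Lipschitz function $|G|$ then gives $|G|\le\sqrt{LL_*}+L\sqrt{2\tau}$ with probability at least $1-e^{-\tau}$. Both inequalities can be found in Boucheron et al. (2013). On this event, $|G|^2/(4L)\le L_*/2+L\tau$. ∎

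**Lemma 3.** *Let $g$ and $f$ be positive densities with $g\le3/2$. If $\|v\|_\infty\le1/2$ and $\langle v,g-f\rangle\ge\gamma\|v\|^2$ for some $\gamma\in(0,1]$, then $\mathrm{KL}(g,f)\ge\gamma^2\|v\|^2/6$.*

*Proof.* Put $a=\gamma v/3$. The inequality $\log x\ge1-1/x$ gives
$$g\log(g/f)\ge g\log(1+a)+g-f(1+a).$$
Integrate, using $\log(1+a)\ge a-a^2$. This yields $\mathrm{KL}(g,f)\ge\langle a,g-f\rangle-\frac32\|a\|^2\ge\gamma^2\|v\|^2/6$. ∎

### S2. Proof of Theorem 1

Average (3.1) over any weights and apply Lemma 3 with $\gamma=1/2$. This proves the first assertion.

For an orthogonal projection $\Pi$ of $\mathbb R^D$ and $|z|\le2\sqrt D$, take $v=g_{\Pi z}-g_0$. Both $g_0+v$ and $g_0-v$ lie in $\mathcal G$, so $\|v\|_\infty\le1/2$. Also,
$$\|v\|^2=\sigma^2|\Pi z|^2,\qquad\langle v,g_z-f_m^{g_z}\rangle=\sigma^2\{|\Pi z|^2-z'\Pi F_m(z)\}.$$
Thus $z$ is missed whenever
$$|z|\le2\sqrt D,\qquad|\Pi z|^2\ge D/2,\qquad\max_mz'\Pi F_m(z)\le D/4.\tag{S.1}$$

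(i) Let $\Pi$ project onto the orthogonal complement of the $M$ deterministic vectors $EF_m(Z)$. Its rank $\nu$ is at least $3D/4$.

By Gaussian concentration, the first condition in (S.1) fails with probability at most $e^{-D/2}$. The bound $\Pr(\chi^2_\nu\le\nu-2\sqrt{\nu x})\le e^{-x}$ of Laurent and Massart (2000) shows that the second fails with probability at most $e^{-D/48}$.

For the third, apply Lemmas 1 and 2 to each $\Pi F_m$, with $\tau=\log M+D/(48B\Lambda)$. Outside an event of probability at most $2e^{-D/(48B\Lambda)}$,
$$\max_mZ'\Pi F_m(Z)\le6B(T+\Lambda\log M)+D/8\le D/4.$$
The total failure probability is at most $4e^{-D/(48B\Lambda)}$. This is at most $1/2$, because $D\ge150B\Lambda\log2$.

(ii) On the sphere $|z|=2\sqrt D$, consider the continuous odd map
$$z\mapsto\Big(\theta_m(g_z)-\theta_m(g_{-z}),\ z'\{F_m(z)+F_m(-z)\}\Big)_{m\le M}\in\mathbb R^{k+M}.$$
It has a zero by the Borsuk–Ulam theorem. At that zero, $F_m(z)=F_m(-z)$, and so $z'F_m(z)=0$ for all $m$. Thus (S.1) holds with $\Pi=I$.

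(iii) Here $F_m(0)=0$, so $|EF_m(Z)|\le2B\Lambda\sqrt D$. Take $\tau=\log M+3$. Apply Lemma 2 to $F_m-EF_m(Z)$, and the normal tail bound to $Z'EF_m(Z)$. With probability at least $1-3e^{-3}$,
$$\max_mZ'F_m(Z)\le6BT+6B\Lambda\tau+2B\Lambda\sqrt{2D\tau}.$$
For a large enough absolute $C$, the right side is at most $D/4$, and $\Pr(D/2\le|Z|^2\le4D)\ge1/2$. Hence (S.1) holds with $\Pi=I$ and positive probability. ∎

### S3. Proof of Theorem 2

**Lower bound.** Take $g_0=1$, $e_j=\varphi_j$ and $\sigma=QD^{-s-1/2}/2$. Then $g_z\in\mathcal G_s$ for $|z|\le2\sqrt D$. Choose the smallest $D$ allowed by part (i) or part (ii) of Theorem 1. It follows that $\sup_{\mathcal G_s}\xi\ge Q^2D^{-2s}/192$, as required.

**Upper bound.** Repeating a candidate does not change $\xi$, so lists with fewer than $M$ members are allowed. We also use the fact that $\mathrm{KL}(g,f)\asymp\|g-f\|^2$ for densities bounded above and away from zero.

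The convex hull of the fixed densities $1\pm\varphi_j/2$, $j\le\lfloor M/2\rfloor$, contains the corresponding Fourier partial sum of every $g\in\mathcal G_s$. This gives $\Xi\le CM^{-2s}$. The first model of Example 1 gives $\Xi\le Cp^{-2s}$.

We show next that, for large $N$, the list (3.2) satisfies the conditions with eigenvalues at most $C_1R$ and has $\xi\le Cd^{-2s}$. This completes the proof: take $R=\min(\lfloor M/2\rfloor,\lfloor\Lambda/C_1\rfloor)$ when $\Lambda\ge C_1$, and use the two preceding bounds otherwise.

*The densities.* Since $|y|\le\sqrt2/4$ and $0\le t\le1/32$, we have $1.84\le2(1+y)e^{t-y}\le2.1$. Define the smooth positive function $b(y,t)$ by $\cosh b=2(1+y)e^{t-y}$. For $m=(l,\pm)$,
$$f_m=(1+y)(1\pm r\tanh b)=\tfrac12\exp(y-t\pm rb).\tag{S.2}$$
Thus $c\le f_m\le3$.

Because $N>d+1$, the functions $\varphi_j(\bar x)$, $j\le d$, are orthonormal and have integral zero. The function $r$ integrates to zero on each cell. Hence $f_m$ is a density.

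Let $h_m$ denote either $f_m$ or $\log f_m$. By the chain rule, every partial derivative of $h_m$ or $b$ in $\theta$, up to order three, is bounded by an absolute constant. Moreover, $|a'\nabla h_m|\le C(|a'\Phi_l|+1)$ for every unit vector $a$. Therefore
$$\|a'\nabla h_m\|\le C,\qquad\|a'\nabla h_m\|_\infty\le C\sqrt p.\tag{S.3}$$

*The target parameters.* Let $q_l^2=\sum_{j\in I_l}j^{2s}\beta_j^2$, so that $\sum_lq_l^2\le Q^2$. The Cauchy–Schwarz inequality gives $|\beta^{(l)}|_1\le C_sl^{-s}q_l$, where $C_s$ depends only on $s$. Also,
$$\omega_l\ge c_s\max\{R^{-1},\ l^{-s},\ (Rl^s)^{-1/2}\}.$$
Put $\theta_l^*=\beta^{(l)}/\omega_l$. For small $Q$, and since $s>1$,
$$|\theta_l^*|_1\le\tfrac18,\qquad\sum_l|\theta_l^*|_1\le C\sqrt R\sum_ll^{-s/2}q_l\le C\sqrt R.\tag{S.4}$$
With $w^*_{l,\pm}=\omega_l/2$, the oscillations cancel:
$$g^*(x):=\sum_{m=(l,\pm)}w_m^*f_m(x,\theta_l^*)=1+\sum_{j\le d}\beta_j\varphi_j(\bar x).$$
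In particular,
$$\|g-g^*\|\le Qd^{-s}+Cd/N.\tag{S.5}$$

*The pseudo-true parameters.* Let $P$ denote expectation under $g$. If $h$ is constant on each cell, pairing the two halves of each cell gives
$$|P(rh)|\le\|h\|_\infty N^{-1}\int|g'|\le\|h\|_\infty/N.\tag{S.6}$$
By (S.2),
$$P\log f_m(\cdot,\theta)=\theta'P\Phi_l-\omega_l|\theta|^2/2-\log2\pm P(rb).$$
Each coordinate of $P\Phi_l-\beta^{(l)}$ is $O(d/N)$. Hence
$$\sup_\theta\|P\nabla^2\log f_m+\omega_lI\|_{\rm op}\le Cp/N,\qquad|Pu_m(\cdot,\theta_l^*)|\le C\sqrt p\,d/N.\tag{S.7}$$

We use the following elementary fact. If $\ell$ is $\kappa$-strongly concave on a convex set, with maximizer $\tilde\theta$, then
$$|\tilde\theta-\theta|\le|\nabla\ell(\theta)|/\kappa\quad\text{for every }\theta\text{ in the set}.\tag{S.8}$$

Take $N\ge C_2d^{s+2}$, with $C_2$ large. By (S.7), the expected log-likelihood is $\omega_l/2$-strongly concave. By (S.8), $|\theta_m(g)-\theta_l^*|_1\le Cd^2/N$. Thus the maximizer is unique and interior, and $J_m\succeq\omega_lI/2$.

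By (S.3), $K_m\preceq CI$, so (A.3) holds with eigenvalue bound $C_1R$. Finally, $\|\sum_mw_m^*f_m^g-g^*\|\le Cd^2/N$. Together with (S.5), this gives $\xi(g)\le Cd^{-2s}$. ∎

### S4. Proof of Corollary 1

(i) Use Theorem 1(i) as in Section S3, with $D\asymp d_n$. It supplies $g_n$ and a function $v$ satisfying (3.1), with $\|v\|\ge cd_n^{-s}$. With probability tending to one, every estimation error is at most $\|v\|/4$. Then $\langle v,g_n-f(\cdot,\hat\theta,w)\rangle\ge\|v\|^2/4$ for all $w$, and Lemma 3 applies.

(ii) Sobolev convergence implies uniform convergence, so (A.1) and (A.2) make each $\xi_n$ continuous. The sets
$$E_j=\{g\in\mathcal G_s:\xi_n(g)\le a_nd_n^{-2s}\text{ for all }n\ge j\}$$
are therefore closed. Every nonempty relatively open subset of $\mathcal G_s$ contains a Sobolev ball, say with centre $g_0$ and radius $q>0$. For each $n$, Theorem 1(i) gives a density in that ball with $\xi_n\ge cq^2d_n^{-2s}$. Since $a_n\to0$, no $E_j$ contains the ball. Thus $\bigcup_jE_j$ is meagre. ∎

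### S5. Proof of Theorem 3

For large $n$ we have $n^2\ge C_2d^{s+2}$, so Section S3 verifies the conditions. Also, $(1+y)\tanh b\ge0.53$. By (S.2) and (S.6), $|\langle r,f_m-g\rangle|\ge1/2$ for large $n$. Pinsker's inequality gives $\mathrm{KL}(g,f_m)\ge1/8$.

Put $\varepsilon=p/\sqrt n$. Then $\varepsilon^2\asymp n^{-2s/(2s+1)}$, $\|g-g^*\|\le C\varepsilon$, and $p^6=o(n)$. All bounds below are uniform in $g$.

**Step 1: empirical derivatives.** Let $S_nh=n^{-1}\sum_i\eta_ih(X_i)$, where the $\eta_i$ are independent random signs. Let $\mathbb D_n$ be either $P_n-P$ or $S_n$. For a finite class $\mathcal H$ with $H=\log(1+|\mathcal H|)$, Lemma 19.33 of van der Vaart (1998) gives
$$E\max_{h\in\mathcal H}|\mathbb D_nh|\le C\Big\{\max_h(Ph^2)^{1/2}\sqrt{H/n}+\max_h\|h\|_\infty H/n\Big\}.$$
Apply this with (S.3) and a $1/2$-net of the unit sphere of size at most $5^p$. We obtain
$$E\max_m|\mathbb D_n\nabla h_m(\cdot,\theta_l^*)|\le C\sqrt{p/n}.\tag{S.9}$$

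Next apply it to the entries of $\nabla^2h_m$, on an $\ell_1$-net of $\Theta$ with mesh $1/n$ and size at most $n^p$. The third derivatives control the discretization error. Bounding the operator norm by $p$ times the largest entry gives
$$E\max_m\sup_\theta\|\mathbb D_n\nabla^2h_m\|_{\rm op}\le Cp^{3/2}\sqrt{(\log n)/n}=o(1/p).\tag{S.10}$$

**Step 2: the separate fits.** Recall that $\omega_l\ge c/p$. By (S.7) and (S.10), with probability tending to one, every $P_n\log f_m$ is $\omega_l/2$-strongly concave on $\Theta$. Put $\Delta_m=\omega_l(\hat\theta_m-\theta_l^*)$. From (S.7)–(S.9),
$$\max_m|\Delta_m|=O_p(\sqrt{p/n}),\qquad\max_m|\hat\theta_m-\theta_l^*|_1=O_p(p^2/\sqrt n)=o_p(1/p).\tag{S.11}$$
On the same event, $0\le\hat T_m\le2\omega_l^{-1}P_n|u_m|^2\le Cp^2$. The penalty in (2.1) is a convex combination of the $\hat T_m$, so it lies in $[0,Cn\varepsilon^2]$.

**Step 3: one good average.** Let $\tilde f=f(\cdot,\hat\theta,w^*)$. Let $\psi_\pm(x)$ be the derivative of (3.2) with respect to $y$ at $y=t=0$. It is bounded and does not depend on $l$. Since $|y|+t\le C|\theta|_1$, the chain rule gives
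$$\|a'\nabla f_m(\cdot,\theta)-\psi_\pm\,a'\Phi_l\|\le C|\theta|_1|a|.$$
Integrate along the segments from $\theta_l^*$ to $\hat\theta_m$. This yields
$$\|\tilde f-g^*\|\le C\sum_\pm\Big\|\sum_l\Delta_{l,\pm}'\Phi_l\Big\|+C\sum_m\big(|\theta_l^*|_1+|\hat\theta_m-\theta_l^*|_1\big)|\Delta_m|.$$
The blocks are orthonormal, so the first term is at most $C\sqrt p\max_m|\Delta_m|$. By (S.4) and (S.11), the second term is $O_p(\sqrt p)\max_m|\Delta_m|$. Therefore
$$\|\tilde f-g^*\|=O_p(\varepsilon),\qquad\mathrm{KL}(g,\tilde f)=O_p(\varepsilon^2).\tag{S.12}$$

**Step 4: uniformity in the weights.** Fix $A>0$ and put $\rho=Ap\sqrt{p/n}$. Let $\mathcal F$ contain all $f(\cdot,\theta,w)$ with $w\in\mathcal W$, $\theta_m\in\Theta$ and $\max_m|\theta_m-\theta_l^*|\le\rho$. For $f\in\mathcal F$, write $f-g^*=v_1+v_2$, where
$$v_1=\sum_mw_mf_m(\cdot,\theta_l^*)-g^*,\qquad v_2=\sum_mw_m\{f_m(\cdot,\theta_m)-f_m(\cdot,\theta_l^*)\}.$$

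By (S.3), $\|v_2\|\le C\rho$. Taylor's formula, (S.9) and (S.10) give
$$E\sup_{\mathcal F}|S_nv_2|\le C\rho\sqrt{p/n}+\rho^2o(1/p)\le C_A\varepsilon^2.$$
The function $v_1$ lies in a fixed linear space of dimension at most $2p$. If $\|f-g^*\|\le\tau$, then $\|v_1\|\le\tau+C\rho$. Expanding in an $L^2(P)$-orthonormal basis bounds the corresponding $E\sup|S_nv_1|$ by $C(\tau+\rho)\sqrt{p/n}$.

All these densities are bounded away from zero. Symmetrization and the Rademacher contraction inequality (Boucheron et al., 2013, Chapter 11) therefore give
$$E\sup_{f\in\mathcal F,\ \|f-g^*\|\le\tau}|(P_n-P)\log(f/g^*)|\le C_A(\tau\varepsilon+\varepsilon^2).$$
Sum over the shells $2^j\varepsilon\le\varepsilon+\|f-g^*\|<2^{j+1}\varepsilon$, $j\ge0$, to obtain
$$E\sup_{f\in\mathcal F}\frac{|(P_n-P)\log(f/g^*)|}{\varepsilon^{1/2}(\varepsilon+\|f-g^*\|)^{3/2}}\le C_A\sum_{j\ge0}2^{-j/2}<\infty.\tag{S.13}$$

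**Step 5: conclusion.** Put $\hat f=f(\cdot,\hat\theta,\hat w)$ and $\alpha=\varepsilon+\|\hat f-g^*\|$. By (S.11), both $\hat f$ and $\tilde f$ lie in $\mathcal F$ with probability arbitrarily close to one when $A$ and $n$ are large.

The definition of $\hat w$ and Step 2 give $P_n\log(\hat f/\tilde f)\ge-C\varepsilon^2$. Hence
$$\mathrm{KL}(g,\hat f)\le\mathrm{KL}(g,\tilde f)+C\varepsilon^2+(P_n-P)\log(\hat f/\tilde f)\le O_p(1)\,\varepsilon^{1/2}\alpha^{3/2},$$
where we used (S.12), (S.13) and $\alpha\ge\varepsilon$. On the other hand, $\alpha^2\le C\{\varepsilon^2+\mathrm{KL}(g,\hat f)\}$. It follows that $\alpha=O_p(\varepsilon)$, and so $\mathrm{KL}(g,\hat f)=O_p(\varepsilon^2)$. ∎
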